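\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\title{\bf Impossible Ecologies beyond Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ecological network is impossible if no Lotka--Volterra system with its sign pattern has a feasible stable equilibrium. We ask which networks exclude stable coexistence of every kind. For sign patterns with no zeros and with self-limited species, we answer this for any number of species, apart from three explicit networks with three, four and five species. Every other nontrivial network either admits a linearly stable positive equilibrium or periodic orbit, or forces almost every orbit to leave each compact subset of the open positive orthant. The second alternative occurs exactly for obligate mutualism, for two competing mutualistic groups of which at least one is obligate, and for the obligate predation cycle of length three. In particular, at least five of the eleven impossible four-species ecologies, and infinitely many larger ones, support stable limit cycles.
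\end{abstract}

\section{Introduction}

Species can coexist without coming to rest. Already in the Lotka--Volterra model, a community may settle on a limit cycle or on a more complicated attractor \cite{HS}. An argument that excludes stable equilibria therefore leaves open whether the community can survive. This paper studies when the types of the interactions alone exclude every attractor on which all species are present.

We work with the system $\dot x=\diag(x)(a-Bx)$, where all parameters are nonzero and $B$ has positive diagonal. The signs of $(a,B)$ form an \emph{ecological network}. It is \emph{impossible} if no choice of magnitudes gives a positive, locally asymptotically stable equilibrium. It is \emph{trivial} if some species neither grows alone nor benefits from another species.

Meng, Horv\'at, Modes and Haas \cite{Meng} introduced these notions. They determined the impossible networks with at most three species and found eleven nontrivial candidates with four. Three candidates were confirmed in \cite{Strata}. \c{C}elik, Isoldi, Portakal and Zucal \cite{CIPZ} then proved that all eleven are impossible, and obtained infinite impossible families from mutualistic groups and predation cycles. These results concern equilibria, and coexistence on other attractors is raised as a challenge in \cite{Meng}. Recent work on the global dynamics addresses different questions, such as permanence for all magnitudes \cite{BH} and global stability of three species under $D$-stability \cite{WSD}.

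Our first contribution strengthens the conclusion of \cite{CIPZ} for its two symmetric families: obligate mutualism, and two competing mutualistic groups of which at least one is obligate. For all magnitudes, almost every orbit is unbounded or comes arbitrarily close to the loss of a species (Theorem~\ref{thm:sym}). The same holds for the obligate predation cycle of length three (Theorem~\ref{thm:three}).

Our second contribution shows that many impossible networks do allow coexistence. Five of the six asymmetric four-species ecologies of \cite{CIPZ}, and all members of its four families of predation cycles, have stable limit cycles for suitable magnitudes (Corollary~\ref{cor:cycles}). The construction uses a slow variable that depends on the geometric means of the abundances but is driven by their arithmetic means. Near a degenerate Hopf bifurcation these means can move in opposite directions, so that an instability of the equilibrium becomes a restoring force on the cycle.

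Our main result, Theorem~\ref{thm:main}, is that the list of obstructions is complete up to three networks, which we leave undecided. Every other nontrivial network admits a stable positive equilibrium or limit cycle. The undecided networks have three, four and five species, so the classification has no exceptions for $n\geq6$.

Section~\ref{sec:setup} sets up the problem and the perturbation tools. Section~\ref{sec:strong} proves the obstructions, Section~\ref{sec:viable} constructs equilibria and cycles, and Section~\ref{sec:class} derives the classification.

\section{Coexistence beyond Equilibria in the Lotka--Volterra Model}\label{sec:setup}

In the coordinates $u_i=\log x_i$, the system on $\R^n_{>0}$ reads
\begin{equation}\label{eq:lv}
\dot u_i=a_i-\sum_{j=1}^n b_{ij}x_j,\qquad i\in[n].
\end{equation}
A network $\sigma$ prescribes a nonzero sign for each $a_i$ and $b_{ij}$, with $b_{ii}>0$. We identify networks that differ by a relabeling. Species $i$ is \emph{growing} if $a_i>0$ and \emph{dying} otherwise.

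It is convenient to add an index $0$, which is not a species, with $x_0=1$. An index $p\in\{0,\dots,n\}$ \emph{helps} $i$ if the coefficient of $x_p$ in $\dot u_i$ is positive, and \emph{harms} $i$ otherwise. Thus $0$ helps exactly the growing species, and each species harms itself. Let $N_i$ be the set of helpers of $i$. The network is trivial if some $N_i$ is empty. Two species are \emph{mutualistic} if each helps the other, and they \emph{compete} if each harms the other. Species $i$ \emph{preys on} $j$ if $j$ helps $i$ and $i$ harms $j$.

\begin{definition}
A point is \emph{persistent} if its forward orbit lies in a compact subset of $\R^n_{>0}$. A network is \emph{strongly impossible} if the persistent points have Lebesgue measure zero for all parameters with its signs.

A \emph{stable state} is a positive equilibrium with Hurwitz Jacobian, or a positive periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle. A network is \emph{viable} if it has a stable state for some parameters with its signs. The empty network counts as viable.
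\end{definition}

A strongly impossible network has no compact attractor in $\R^n_{>0}$ with a basin of positive measure. In particular, it is impossible and not viable. Trivial networks are strongly impossible, since $N_i=\emptyset$ gives $\dot u_i\leq a_i<0$.

\begin{problem}\label{prob}
Determine which nontrivial networks are strongly impossible and which are viable.
\end{problem}

We need names for a few networks.
\begin{itemize}
\item For $r\geq2$, the \emph{cycle} $C_r$ has $N_i=\{i+1\}$ for $i<r$ and $N_r=\{1\}$. So $C_2$ is an obligate mutualistic pair, and longer cycles are obligate predation cycles with inner competition.
\item $G$ is one growing species. $T$ consists of a growing species and a dying species that preys on it.
\item $X+Y$ is the disjoint union in which each species of $X$ competes with each species of $Y$.
\item $S(X)$ is $X$ together with a \emph{super-predator}, a growing species that preys on all of $X$. In $D(X)$ the added predator is dying instead. In $S_2(X)$ two super-predators are added, and they are mutualistic with each other.
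\end{itemize}
Let $\cM$ consist of the nontrivial networks with a partition $[n]=I\sqcup J$ such that species in the same group are mutualistic, species in different groups compete, and $J$ is obligate. Here a group is \emph{obligate} if it is nonempty and all its members are dying. We allow $I=\emptyset$. Finally, put
\[
\cU=\{S(C_2),\ S(C_2+G),\ S(C_2+C_2)\}.
\]

\begin{example}\label{ex:eleven}
The five symmetric four-species ecologies of \cite{CIPZ} are the members of $\cM$ with $n=4$. Its asymmetric ecologies (a)--(f) are, in order,
\[
S(C_2+G),\quad S_2(C_2),\quad C_2+T,\quad C_3+G,\quad S(C_3),\quad C_4 .
\]
\end{example}

\subsection{Tools from Perturbation Theory}

A function $\sum_{p=0}^n c_px_p$ is \emph{admissible for $i$} if $c_p\geq0$ for $p\in N_i$ and $c_p\leq0$ for $p\notin N_i$. Stable states survive small changes of the parameters. To prove viability, it therefore suffices to find a stable state of a system in which each $\dot u_i$ is admissible for $i$. We mostly use linear forms in
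\[
z_p=x_p-1,\qquad z_0=0.
\]
For $\sum_{p\geq1}c_pz_p$, the coefficient of $x_0$ is $c_0=-\sum_{p\geq1}c_p$.

We recall two standard facts about separated time scales. For the first, see \cite[Chapter~2]{KKO}. The second is the persistence theorem of \cite{Fenichel}, applied to the normally attracting manifold $x_t=g>0$.

\begin{proposition}\label{prop:fast}
\begin{enumerate}
\item[(i)] Let $M=(M_{ij})$ be a $2\times2$ block matrix such that $M_{22}$ and $M_{11}-M_{12}M_{22}^{-1}M_{21}$ are Hurwitz. Multiplying the first block row by any sufficiently small positive number makes $M$ Hurwitz.
\item[(ii)] Suppose that one equation of \eqref{eq:lv} is $\dot u_t=\Lambda(g-x_t)$, where $g$ is affine and does not involve $x_t$. Suppose that substituting $x_t=g$ in the other equations gives a system with a stable state on which $g>0$. Then the full system has a stable state for large $\Lambda$.
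\end{enumerate}
\end{proposition}

Given linear forms $F_i(z)$, we may \emph{eliminate} $t$ if $z_t$ has a negative coefficient in $F_t$. This means solving $F_t=0$ for $z_t$ and substituting in the other forms. If successive eliminations leave a Hurwitz matrix, then by (i) suitable positive multiples of the $F_i$ have a Hurwitz matrix. This is the argument of Fisher and Fuller \cite{FF}.

Let $p\in N_t$, where $p=0$ is allowed. A \emph{contraction of $t$ into $p$} is obtained by choosing any set of species $i\neq p,t$, replacing the effect of $p$ on these species by the effect of $t$, and deleting $t$. The empty choice gives the subnetwork $\sigma-t$. A subnetwork $Y$ \emph{spans} $\sigma$ if from each species there is a chain ending in $Y\cup\{0\}$ in which every term is helped by the next.

\begin{lemma}\label{lem:contract}
A network is viable if it has a viable contraction or a viable spanning subnetwork.
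\end{lemma}

\begin{proof}
Take a system with a stable state for the contraction. Replace $x_p$ by $x_t$ in the equations of the chosen species, and add $\dot u_t=\Lambda(x_p-x_t)$. These equations are admissible, and Proposition~\ref{prop:fast}(ii) applies. For a spanning subnetwork, add the missing species in order of their distance from $Y\cup\{0\}$ and use the first statement.
\end{proof}

For equilibria, the statement on subnetworks is the extension theorem of \cite{Meng}. Related inheritance results for periodic orbits of reaction networks appear in \cite{Banaji}.

\section{Results on Strongly Impossible Ecologies}\label{sec:strong}

If a persistent point exists, then by \eqref{eq:lv} any limit point of its time averages is a positive solution of $Bx^\star=a$. In both proofs below we may therefore assume that such an $x^\star$ exists.

\subsection{Symmetric Ecologies}

We combine the change of signs used in \cite[Theorem~3.2]{CIPZ} with the comparison principle for monotone systems \cite{Smith}.

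\begin{theorem}\label{thm:sym}
Every network in $\cM$ is strongly impossible.
\end{theorem}

\begin{proof}
Let $E$ be diagonal with entries $1$ on $J$ and $-1$ on $I$. The matrix $A=-EBE$ has positive off-diagonal entries, and
\[
A_{JJ}x^\star_J=-a_J+B_{JI}x^\star_I>0.
\]
By Perron--Frobenius theory, the largest real eigenvalue of $A_{JJ}$ is positive. Hence $A$ has an eigenvalue $\lambda>0$ with a positive left eigenvector $w$.

Suppose that $x(0)\neq x'(0)$ are persistent and $E(x(0)-x'(0))\geq0$. By the comparison principle, $E(x-x')\geq0$ at all later times. Let $c>0$ bound all coordinates of both orbits from below. The function $\psi=w^{\mathsf T}E(u-u')$ is initially positive and satisfies
\[
\dot\psi=w^{\mathsf T}AE(x-x')=\lambda w^{\mathsf T}E(x-x')\geq\lambda c\,\psi .
\]
This contradicts the boundedness of $\psi$. So each line parallel to the first axis contains at most one persistent point. The persistent points form an $F_\sigma$ set, which is null by Fubini's theorem.
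\end{proof}

\subsection{The Prey-predator Cycle of Length Three}

For $C_3$ we use a Lyapunov function of the projective type found in \cite{ZZ}. Its coefficients come from a separation argument in the manner of \cite{BBP}.

\begin{theorem}\label{thm:three}
The network $C_3$ is strongly impossible.
\end{theorem}

\begin{proof}
Rescale the abundances so that $x^\star=\one$. Then $\dot u=Az$, where, with indices modulo $3$,
\[
A_{ii}<0,\qquad A_{i,i+1}=\beta_i>0,\qquad A_{i,i-1}=-\gamma_i<0,\qquad A\one>0.
\]
In particular $\beta_i>\gamma_i$. We claim that $AP+PA^{\mathsf T}$ is negative definite for some $P=\diag(p)+\tau\one\one^{\mathsf T}$.

Otherwise, separation gives a nonzero positive semidefinite $\Sigma$ with $(\Sigma A)_{ii}=0$ for all $i$ and $\one^{\mathsf T}\Sigma A\one=0$. The first conditions imply
$\beta_{i-1}\Sigma_{i-1,i}\geq\gamma_{i+1}\Sigma_{i,i+1}$.
Going once around the cycle gives $(\beta_1\beta_2\beta_3-\gamma_1\gamma_2\gamma_3)\Sigma_{i,i+1}\geq0$. So all entries of $\Sigma$ are nonnegative, and $\one^{\mathsf T}\Sigma A\one>0$. This contradiction proves the claim.

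After a small perturbation, $\tau$ and all $p_i$ are nonzero. Definiteness forces $P$ to be invertible. With $c_i=1/p_i$, we have
\[
P^{-1}=\diag(c)-cc^{\mathsf T}/\nu,\qquad \nu=1/\tau+c_1+c_2+c_3\neq0.
\]
The function $\Psi=(\nu+c^{\mathsf T}z)\,e^{-c^{\mathsf T}u/\nu}$ then satisfies
\[
\dot\Psi=e^{-c^{\mathsf T}u/\nu}\;z^{\mathsf T}P^{-1}Az<0\qquad\text{for }z\neq0 .
\]
By LaSalle's principle, every persistent orbit converges to $\one$.

The claim also shows that $A$ has no eigenvalue on the imaginary axis. A cyclic permutation of its columns is even and makes it strictly diagonally dominant with positive diagonal. Hence $\det A>0$, and $A$ has a positive eigenvalue. The stable manifold of $\one$ thus has dimension at most two and is null.
\end{proof}

\section{Results on Viable Ecologies}\label{sec:viable}

We first record four constructions of stable equilibria. We then prove a criterion for stable periodic orbits and apply it to the networks needed in Section~\ref{sec:class}.

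\subsection{Ecologies with Stable Equilibria}

\begin{lemma}\label{lem:eq}
The following networks are viable, whatever the signs left unspecified.
\begin{enumerate}
\item[(i)] Dying species $1,\dots,r$, with $r\geq2$ and each helping the next cyclically, and a species $t$ that harms $1$, is helped by some $p\in[r]$, and is harmed by some $q\in\{0,1\}$.
\item[(ii)] A mutualistic pair $\{1,2\}$ and growing species $g,g'$, where $1$ harms $g$, $g$ harms $g'$, and $g'$ harms $1$.
\item[(iii)] The network $C_2+C_2+G$.
\item[(iv)] Mutualistic pairs $\{1,2\}$ and $\{h,h'\}$, with $h$ dying, and a species $s$ that competes with $1$, harms $h$, and is helped by some $p\in\{h,h'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We list admissible forms in their order of elimination.

(i) Take $F_i=2z_{i-1}-z_i$ for $2\leq i\leq r$, then $F_t=z_p+\Lambda(z_p-z_q)-z_t$ and $F_1=z_r-z_t$. We get $z_i=2^{i-1}z_1$, so $z_p-z_q$ is a positive multiple of $z_1$. For large $\Lambda$, the form $F_1$ becomes a negative multiple of $z_1$.

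(ii) Take $F_2=z_1-z_2$, $F_g=-z_1-z_g$, $F_{g'}=-2z_g-z_{g'}$ and $F_1=z_2-z_{g'}$. The last form becomes $-z_1$.

(iii) Let the pairs be $\{1,2\}$ and $\{3,4\}$, and let $g$ be the growing species. Take $F_2=z_1-z_2$, $F_g=-2z_1-z_g$, $F_3=2z_4-z_g-z_3$, $F_1=z_2-z_3$ and $F_4=z_3-z_4$. Then $F_1$ becomes $-z_1-2z_4$, and $F_4$ becomes $-3z_4$.

(iv) Take $F_2=z_1-z_2$, $F_{h'}=z_h-z_{h'}$, $F_s=3z_p-2z_1-z_s$, $F_h=2z_{h'}-z_s$ and $F_1=z_2-z_s$. Then $F_h$ becomes $2z_1-z_h$, and $F_1$ becomes $-3z_1$.
\end{proof}

\subsection{Stabilization by Oscillation}

All our periodic orbits come from two model systems with parameters $(m,k)$ near $(1,2)$. Writing $\phi=e^{\xi_1}-1$, they are
\begin{align*}
\text{(I)}\qquad&\dot\xi_1=-m\phi-k\xi_3, &&\dot\xi_2=\phi, &&\dot\xi_3=\xi_2-\xi_3,\\
\text{(II)}\qquad&\dot\xi_1=-m\phi-2\xi_2-k\xi_3, &&\dot\xi_2=\phi, &&\dot\xi_3=-\phi-\xi_3 .
\end{align*}
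We attach a linear form to each:
\[
\alpha_0=2z_2-z_1-z_3\quad\text{for (I)},\qquad \alpha_0=3z_3-z_1-2z_2\quad\text{for (II)}.
\]
At a Hopf point, $v$ denotes the eigenvector for $\ii\omega$ with $v_1=1$. We normalize the first Lyapunov coefficient $\ell$ so that an oscillation $2\varrho\operatorname{Re}(ve^{\ii\omega t})$ has radial normal form $\dot\varrho=\varrho(\mu+\ell\varrho^2+\cdots)$. Here $\mu$ is the real part of the critical eigenvalue.

\begin{lemma}\label{lem:model}
Let $A$ be the Jacobian of either model at the origin. There is a curve $k=k(m)$ through $(1,2)$ on which $A$ has eigenvalues $\pm\ii\omega$ and $-(m+1)$. Near $m=1$ on this curve, $\partial\mu/\partial k>0$, no entry of $v$ vanishes, and $\ell$ has the sign of $m-1$. At $(m,k)=(1,2)$, the differential at $z=0$ of the real part of the critical eigenvalue of $A\diag(\one+z)$ is a positive multiple of $\alpha_0$.
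\end{lemma}

\begin{proof}
The characteristic polynomial $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$ of $A\diag(x)$ has $c_1=mx_1+x_3$ and
\[
(c_2,c_3)=(mx_1x_3,\ kx_1x_2x_3)\quad\text{or}\quad\bigl(2x_1x_2+(m-k)x_1x_3,\ 2x_1x_2x_3\bigr),
\]
respectively. At $(m,k)=(1,2)$ and $x=\one$ it equals $(\lambda^2+1)(\lambda+2)$. Nearby, $c_3-c_1c_2$ is the product of the pairwise sums of the roots, so it is $\mu$ times a smooth positive factor. Its derivative in $k$ is positive, and its differential in $x$ at this point is $\alpha_0$. This gives the curve and the statements about $\mu$. Moreover $v_2=1/(\ii\omega)$, and $(1+\ii\omega)v_3$ equals $v_2$ or $-1$.

Both models have the form $\dot\xi=A\xi+Ae_1(\xi_1^2/2+\xi_1^3/6+\cdots)$. On the curve, put $\gamma=m+1$ and
\[
h(\lambda)=e_1^{\mathsf T}(\lambda-A)^{-1}Ae_1=\frac{\lambda^2(\lambda+1)}{(\lambda^2+\omega^2)(\lambda+\gamma)}-1 .
\]
The standard formula for the first Lyapunov coefficient \cite[Section~5.4]{Kuz} gives
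\begin{align*}
\ell&=\tfrac12\operatorname{Re}\Bigl[\bigl(1+2h(0)+h(2\ii\omega)\bigr)\operatorname{Res}_{\ii\omega}h\Bigr]\\
&=\frac\omega6\operatorname{Im}\frac{(1+\ii\omega)(3\gamma-2+2\ii\omega)}{(\gamma+\ii\omega)(\gamma+2\ii\omega)}
=\frac{\omega^2\gamma(\gamma-1)(\gamma-2)}{2(\gamma^2+\omega^2)(\gamma^2+4\omega^2)} .\qedhere
\end{align*}
\end{proof}

Now let $n\geq4$. Let $F_1,F_2,F_3$ be linear forms in $z_1,\dots,z_n$ that depend analytically on $\eps>0$, $m$ and $k$. Let $F_4,\dots,F_n$ be fixed linear forms. We impose three conditions.
\begin{enumerate}
\item[(H1)] There are constants $\tau_2,\tau_3\neq0$ with the following property. If we set $z_4=\dots=z_n=0$ and $(u_1,u_2,u_3)=(\xi_1,\tau_2\eps\xi_2,\tau_3\eps\xi_3)$, then the system $\dot u_i=F_i$, $i\leq3$, extends analytically to $\eps=0$, where it is (I) or (II).
\item[(H2)] The space $K=\{F_1=F_2=F_3=0\}$ converges, as $(\eps,m,k)\to(0,1,2)$, to a space $K_0$ on which $z_4,\dots,z_n$ are coordinates. In these coordinates, $z_4$ has a nonzero coefficient in $\alpha_0|_{K_0}$. We denote its sign by $\delta$.
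\item[(H3)] The forms $F_4,\dots,F_n$ are linearly independent on $K_0$. If $n\geq5$, the matrix of $(F_5,\dots,F_n)$ on $K_0\cap\ker\alpha_0$, in the coordinates $z_5,\dots,z_n$, is Hurwitz.
\end{enumerate}

\begin{proposition}\label{prop:osc}
Assume \textup{(H1)--(H3)}, and let $j\in\{1,2,3\}$. There are parameters $\eps>0,m,k$, a number $\kappa$ of sign $\delta$, numbers $\eta_4,\dots,\eta_n>0$ and a vector $\bar z$ such that
\begin{equation}\label{eq:osc}
\begin{aligned}
\dot u_i&=F_i(z) &&(i\leq3),\\
\dot u_4&=\kappa F_j(z)+\eta_4F_4(z-\bar z),\\
\dot u_i&=\eta_iF_i(z-\bar z) &&(i\geq5)
\end{aligned}
\end{equation}
has a linearly stable periodic orbit. We may take $(\eps,m,k)$ arbitrarily close to $(0,1,2)$, the vector $\bar z$ arbitrarily small, and the orbit arbitrarily close to $\one$.
\end{proposition}

\begin{proof}
In the first two steps all $\eta_i$ are zero. The system then has the first integrals
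\[
V=(V_4,\dots,V_n)=Lu:=(u_4-\kappa u_j,\ u_5,\dots,u_n).
\]
Their level sets are three-dimensional, and the equilibria are the positive points $\one+z$ with $z\in K$.

\emph{Step 1: a Hopf point.} Restrict $m$ to a small closed interval centered at $1$. Then choose $\eps$ small, and finally choose $\kappa$ small and of sign $\delta$. By (H1), the system on the level $V=0$ is, after rescaling, a small analytic perturbation of the model. By Lemma~\ref{lem:model} and the implicit function theorem, we can choose $k$ as an analytic function of $m$ so that its eigenvalues at $\one$ are $\pm\ii\omega$ and a negative number. Its coefficient $\ell$ is analytic in $m$ and has opposite signs at the ends of the interval. The eigenvector $v\in\mathbb C^n$ satisfies $v_j\neq0$, $v_4=\kappa v_j$, and $v_i=0$ for $i\geq5$.

Let $\alpha\colon K\to\R$ be the differential at $z=0$ of the real part $\mu$ of the critical eigenvalue at the equilibrium $\one+z$. For $\kappa=0$, this is an eigenvalue of $A'\diag(x_1,x_2,x_3)$, where $A'$ is diagonally similar to a matrix close to the model Jacobian. By Lemma~\ref{lem:model}, our choices make $\alpha$ as close as we wish to a fixed positive multiple of $\alpha_0|_{K_0}$, in the coordinates $z_4,\dots,z_n$. They also make $L|_K$ close to the identity. Thus (H3) holds with $(K,\alpha)$ in place of $(K_0,\alpha_0)$.

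Let $e=(1,0,\dots,0)\in\R^{n-3}$, and define
\[
r=(L|_K)^{-1}e,\qquad \beta=(\kappa^2-\kappa)|v_j|^2,\qquad \ell^*=\ell-\beta\alpha(r).
\]
The number $\alpha(r)$ has sign $\delta$ and $\beta$ has sign $-\delta$, so $\beta\alpha(r)<0$. Since $\beta=O(\kappa)$, the analytic function $\ell^*$ also has opposite signs at the ends of the interval. It therefore changes sign at an isolated zero $m_0$, where $\ell=\beta\alpha(r)<0$. From now on $m\neq m_0$ is close to $m_0$. Then $\ell<0$, while $\ell^*$ is small and has whichever sign we choose.

\emph{Step 2: averages over the cycles.} The equilibrium on a level $V$ near $0$ has $\mu=\alpha((L|_K)^{-1}V)+O(|V|^2)$. We apply the Hopf theorem with parameters \cite{GS,Kuz}, using $\alpha(r)\neq0$ and $\ell<0$. Each level near $0$ with $\mu>0$ contains a periodic orbit that is linearly stable within the level. These orbits form a smooth family with parameters $(\varrho,V_5,\dots,V_n)$, and $\pm\varrho$ give the same orbit. So $V_4$ and all time averages are smooth functions of $(\varrho^2,V_5,\dots,V_n)$. To first order in these variables,
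\begin{equation}\label{eq:hopf}
\alpha\bigl((L|_K)^{-1}V\bigr)=-\ell\varrho^2,\qquad \langle z_i\rangle=\langle u_i\rangle+|v_i|^2\varrho^2 .
\end{equation}
The second identity follows by averaging the Taylor expansion of $z_i=e^{u_i}-1$. The first shows that $V$ can serve as the parameter of the family. Hence $\zeta(V)=\langle z\rangle$ extends smoothly to $V=0$, with $\zeta(0)=0$. Averaging the first three equations of \eqref{eq:osc} shows that $\zeta(V)\in K$.

Applying $L$ to the second identity in \eqref{eq:hopf} gives $L\zeta=V+\beta\varrho^2e$ to first order. Applying $\alpha\circ(L|_K)^{-1}$ to this gives $\alpha(\zeta)=-\ell^*\varrho^2$. Therefore
\begin{equation}\label{eq:R}
d\zeta(0)=R^{-1},\qquad\text{where }Rz=Lz+\frac{\beta}{\ell^*}\,\alpha(z)\,e\ \text{ for }z\in K .
\end{equation}

\emph{Step 3: the slow rates.} Put $F=(F_4,\dots,F_n)$ and $E=\diag(\theta|\beta/\ell^*|,1,\dots,1)$. We claim that $EFR^{-1}$ is Hurwitz for suitable $\theta>0$ and $m$. Conjugation by $\diag(\ell^*/\beta,1,\dots,1)$ turns it into the matrix of
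\[
(\pm\theta F_4,F_5,\dots,F_n)\quad\text{in the coordinates}\quad\Bigl(\alpha+\frac{\ell^*}{\beta}(z_4-\kappa z_j),\ z_5,\dots,z_n\Bigr)
\]
on $K$, where $\pm$ is the sign of $\ell^*/\beta$. As $m\to m_0$, the coordinates tend to $(\alpha,z_5,\dots,z_n)$. By (H3), the limiting matrix is invertible and its lower right block of order $n-4$ is Hurwitz. The Schur complement of this block is a nonzero number, which is negative for one choice of $\pm$. For this choice and small $\theta$, the limit is Hurwitz by Proposition~\ref{prop:fast}(i). Taking $m$ close to $m_0$ on the corresponding side proves the claim.

\emph{Step 4: the perturbed orbit.} We conclude by averaging along the family of cycles, as in \cite{PR}. By \eqref{eq:R}, there is an arbitrarily small level $V^0$ that carries a cycle and for which $EF\,d\zeta(V^0)$ is Hurwitz. Put $\bar z=\zeta(V^0)$ and $\diag(\eta_4,\dots,\eta_n)=\eta E$. Then $\dot V=\eta EF(z-\bar z)$.

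Take a section transverse to this cycle, with coordinates $(y,V)$ and $y\in\R^2$. The return map has the form
\[
(y,V)\longmapsto\bigl(P(y,V,\eta),\ V+\eta Q(y,V,\eta)\bigr)
\]
with $P,Q$ smooth. For $\eta=0$, the cycles give linearly stable fixed points $y(V)$ of $P(\cdot,V,0)$. If $\Theta(V)$ is the period, then
\[
Q(y(V),V,0)=\Theta(V)\,EF\bigl(\zeta(V)-\bar z\bigr).
\]
This function vanishes at $V^0$, and its derivative $M$ there is Hurwitz. The implicit function theorem solves $P=y$, $Q=0$ for small $\eta>0$. Two multipliers of the resulting fixed point are close to those of $y(V^0)$. The others are $1+\eta\lambda+o(\eta)$, with $\lambda$ an eigenvalue of $M$. All of them lie inside the unit circle.
\end{proof}

\subsection{Viability of Four-species Ecologies and of Cycles}

\begin{lemma}\label{lem:base}
The networks $S_2(C_2)$, $C_2+T$, $S(C_3)$, $C_4$, $C_3+G$ and $C_3+C_2$ are viable. So is every sum of at least three copies of $C_2$.
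\end{lemma}

\begin{proof}
We label the species as follows.
\begin{enumerate}
\item $S_2(C_2)$: the pair is $\{1,4\}$ and the super-predators are $2,3$.
\item $C_2+T$: the pair is $\{1,4\}$, and $2$ preys on the growing species $3$.
\item $S(C_3)$: $N_1=\{4\}$, $N_2=\{1\}$, $N_4=\{2\}$, and $3$ is the super-predator.
\item $C_4$: $N_1=\{4\}$, $N_2=\{1\}$, $N_3=\{2\}$, $N_4=\{3\}$.
\item $C_3+G$: $N_1=\{2\}$, $N_2=\{4\}$, $N_4=\{1\}$, and $3$ is growing.
\item $C_3+C_2$: the cycle is as in case 5, and the pair is $\{3,5\}$.
\item A sum of $d+3$ pairs: $\{1,4\}$, $\{2,5\}$, $\{3,6\}$, and $\{p_i,q_i\}$ for $1\leq i\leq d$.
\end{enumerate}
In every case species $1$ and $4$ are dying and have unique helpers, say $p$ and $p'$. We take
\[
F_1=\eps^{-1}(4z_p-kz_3)-mz_1,\qquad F_4=z_{p'},\qquad\tau_3=1,
\]
together with the following data.
\begin{center}\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.25}
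\begin{tabular}{ccccccc}
\toprule
&$F_2$&$F_3$&$\tau_2$&$(z_1,z_2,z_3)$ on $K_0$&$\alpha_0|_{K_0}$&$\delta F_j$\\
\midrule
1&$2\eps(z_1-z_2)$&$\frac12z_2-z_3$&$2$&$(4,4,2)z_4$&$2z_4$&$F_2$\\
2&$\eps(z_3-z_1)$&$-z_2-z_3$&$-1$&$(2,-2,2)z_4$&$-8z_4$&$-F_2$\\
3&$\eps z_1$&$z_2-z_3$&$1$&$(0,2,2)z_4$&$2z_4$&$F_3$\\
4&$\frac\eps2(z_1-z_3)$&$2z_2-z_3$&$\frac12$&$(2,1,2)z_4$&$-2z_4$&$-F_2$\\
5&$\frac\eps2(z_4-z_1)$&$-\eps z_1-z_3$&$-\frac12$&$(1,0,0)z_4$&$-z_4$&$-F_2$\\
6&$\frac\eps2(z_4-z_1)$&$2z_5-\eps z_1-z_3$&$-\frac12$&$(z_4,z_5,2z_5)$&$4z_5-z_4$&$-F_2$\\
7&$\eps(z_5-z_1)$&$4z_6-2z_5-z_2-z_3$&$-1$&$(z_5,4z_6-2z_5-2z_4,2z_4)$&$8z_6-5z_5-6z_4$&$-F_2$\\
\bottomrule
\end{tabular}
\end{center}
Substitution gives (H1), with model (II) in cases 5 and 6 and model (I) otherwise. The space $K_0$ is defined by the limits of $\eps F_1$, $F_2/\eps$ and $F_3$, and the table verifies (H2). For $i\leq4$ the form $F_i$ is admissible for $i$, and $\delta F_j$ is admissible for species $4$.

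We check (H3). In cases 1--5 it says that $z_{p'}$ does not vanish on $K_0$, which the table shows. In case 6, take $F_5=z_3-z_1$. On $K_0$ we have $F_4=z_4$ and $F_5=2z_5-z_4$, and the latter equals $-2z_5$ when $\alpha_0=0$.

In case 7, let $\Gamma=\sum_ig_iz_{p_i}$. The matrix of the $d$ forms $i(z_{p_i}-\Gamma)$ has characteristic polynomial
\[
\Bigl(1+\sum_{i=1}^d\frac{ig_i}{\lambda-i}\Bigr)\prod_{i=1}^d(\lambda-i).
\]
By partial fractions, we can choose real $g_i$ that make this $(\lambda+1)^d$. Write $\Gamma=\Gamma^+-\Gamma^-$, where $\Gamma^\pm$ have nonnegative coefficients. For small $\nu>0$, the forms
\[
F_5=2z_2-(1-\nu)z_5-\nu\Gamma^+,\quad F_6=z_3-\nu\Gamma^-,\quad F_{q_i}=z_{p_i}-z_{q_i},\quad F_{p_i}=i(z_{q_i}-z_5)
\]
are admissible. If these forms and $F_4$ vanish at a point of $K_0$, then successively $z_5$, $z_{q_i}$, $z_{p_i}$, $z_2$, $z_3$, $z_4$ and $z_6$ vanish. So they are independent on $K_0$. On $K_0\cap\ker\alpha_0$ we have
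\[
F_6=\tfrac83z_6-\tfrac53z_5-\nu\Gamma^-,\qquad F_5=F_6+\nu(z_5-\Gamma).
\]
The block of $(F_5,F_6)$ in $(z_5,z_6)$ has first entry $\nu-\frac53<0$ and determinant $\frac83\nu>0$. We can thus eliminate $5$ and then $6$, which gives $z_5=\Gamma$. Eliminating the $q_i$ leaves the forms $i(z_{p_i}-\Gamma)$. Hence (H3) holds after multiplying the forms by suitable positive constants.

Finally, all species $i\geq4$ are dying. For each of them, add to $F_i$ a small positive multiple of the variable $z$ of its helper. This preserves the open condition (H3) and makes the coefficient of $x_0$ strictly negative. Then $F_i(z-\bar z)$ is admissible for small $\bar z$. So all equations in \eqref{eq:osc} are admissible, and Proposition~\ref{prop:osc} completes the proof.
\end{proof}

\begin{lemma}\label{lem:pred}
The networks $D(C_2+C_2)$ and $S_2(C_2+C_2)$ are viable.
\end{lemma}

\begin{proof}
For $D(C_2+C_2)$, let the pairs be $\{1,4\}$ and $\{2,3\}$, and let $5$ be the predator. Take the system from case 2 above and replace its third equation by
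\[
\dot u_3=2z_2-z_3-z_5,\qquad\dot u_5=\Lambda(3z_2-z_5).
\]
All equations are admissible. Substituting $z_5=3z_2$ recovers the system of case 2. Its periodic orbit can be taken close to $\one$, so Proposition~\ref{prop:fast}(ii) applies.

For $S_2(C_2+C_2)$, let the pairs be $\{1,5\}$ and $\{4,6\}$, and let $2,3$ be the super-predators. Take $\dot u_6=\Lambda(3z_4-z_2-z_3-z_6)$ and
\begin{gather*}
F_1=\eps^{-1}(6z_5-kz_2-kz_6)-mz_1,\qquad F_2=2\eps(z_1-4z_2),\\
F_3=\tfrac12(z_6-z_3),\qquad F_4=z_6,\qquad F_5=z_1 .
\end{gather*}
These are admissible, and $F_3$ is also admissible for species $4$. The forms $F_4,F_5$ remain admissible after a small constant is added. After substituting $z_6=3z_4-z_2-z_3$, condition (H1) holds with model (I) and $(\tau_2,\tau_3)=(2,-1)$. On $K_0$ we find
\[
z_3=z_6=3z_4-3z_5,\qquad z_2=6z_5-3z_4,\qquad z_1=4z_2,\qquad\alpha_0=3z_4-9z_5 .
\]
So $\delta=1$, the forms $F_4,F_5$ are independent on $K_0$, and $F_5=-12z_5$ when $\alpha_0=0$. Apply Proposition~\ref{prop:osc} with $n=5$ and $j=3$, and then Proposition~\ref{prop:fast}(ii).
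\end{proof}

\begin{theorem}\label{thm:cycles}
Every sum of cycles other than $C_2$, $C_3$ and $C_2+C_2$ is viable.
\end{theorem}

\begin{proof}
In a summand $C_r$ with $r\geq3$, contract a species $t$ into its helper, changing only the effect on the species that $t$ helps. This replaces $C_r$ by $C_{r-1}$. Repeating the operation, we reach $C_4$, $C_3+C_2$, or a sum of at least three pairs. Lemmas~\ref{lem:contract} and~\ref{lem:base} apply.
\end{proof}

\section{Classification of Ecologies}\label{sec:class}

Call a network \emph{listed} if it belongs to $\cM\cup\{C_3\}\cup\cU$. We use two properties of listed networks.
\begin{enumerate}
\item[(L1)] The number of prey-predator pairs is $0$ in $\cM$, is $3$ in $C_3$, and is $n-1$ in $\cU$. In particular, it is never $1$.
\item[(L2)] Two mutualistic species have the same effect on any third species.
\end{enumerate}
Suppose that some nontrivial network is neither listed nor viable. In the next three lemmas, $\sigma$ is such a network with the fewest species. By Lemma~\ref{lem:contract}, every nontrivial contraction of $\sigma$ is listed, and no viable subnetwork spans $\sigma$. In particular, the empty subnetwork does not span $\sigma$.

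\begin{lemma}\label{lem:A}
There is no species $t$ with $\sigma-t\in\cM$.
\end{lemma}

\begin{proof}
Suppose that $\sigma-t\in\cM$, with groups $I$ and $J$. Each obligate group has at least two members. A subnetwork that contains $t$ and meets each obligate group spans $\sigma$, so it suffices to find a viable subnetwork of this kind. We begin with four observations.
\begin{enumerate}
\item[(a)] If a member $p$ of one group helps $t$, then $t$ harms all of the other group. Otherwise, contract $t$ into $p$ so that $p$ helps one member of the other group. The result is nontrivial and violates (L1).
\item[(b)] If $p$ helps $t$ and $t$ harms another member $i$ of the group of $p$, then $N_i=\{p\}$. Otherwise, contracting $t$ into $p$ so that $p$ harms $i$ gives the same contradiction.
\item[(c)] The species $t$ cannot be mutualistic with all of one group, possibly empty, and compete with all of the other. Otherwise $\sigma$ would lie in $\cM$ or be spanned by the empty subnetwork.
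\item[(d)] If $Y$ consists of a growing species and a species that preys on it, then $C_2+Y$ is viable. This is Lemma~\ref{lem:base} if the predator is dying, and Lemma~\ref{lem:eq}(ii) if it is growing.
\end{enumerate}

\emph{Case 1: no species helps $t$.} Then $t$ is growing. Since the empty subnetwork does not span, $t$ harms all of some obligate group, which we may call $J$. By (c), $I\neq\emptyset$. If $I$ has a growing member $g$, then Lemma~\ref{lem:eq}(ii) applies to a pair in $J$ with $g'=t$. If $I$ is obligate and $t$ helps some $h\in I$, then a pair in $J$ forms $C_2+T$ with $t$ and $h$. Otherwise, $t$ and a pair from each group form $C_2+C_2+G$. Each of these subnetworks is viable and spans $\sigma$.

\emph{Case 2: both groups contain helpers of $t$.} By (a), $t$ harms every species. By (b), each group has at most two members.

Suppose that $I$ is obligate. If all four species help $t$, then $\sigma$ is the listed network $S(C_2+C_2)$ or the viable network $D(C_2+C_2)$. Otherwise $t$ competes with a member of one pair, and Lemma~\ref{lem:eq}(iv) applies with $s=t$.

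Suppose instead that $I$ has a growing member $g$. Then $J\cup\{t\}$ spans $\sigma$. By Lemma~\ref{lem:eq}(i), $t$ must be growing and helped by both members of $J$. If $I=\{g\}$, then $\sigma=S(C_2+G)$ is listed. If $I=\{g,i\}$, then $i$ harms $t$ by (b), because $N_g\neq\{i\}$. Contract $i$ into $g$ so that $g$ harms $t$. The result is nontrivial, has four species and has exactly two prey-predator pairs, contrary to (L1).

\emph{Case 3: exactly one group $H$ contains a helper $p$ of $t$.} By (a), $t$ competes with all of the other group $H'$. By (c), it is not mutualistic with all of $H$. If $H=\{p\}$, then $p$ is growing, $t$ preys on $p$, and (d) applies with a pair in $H'$.

Let $|H|\geq2$. Then $H\cup\{t\}$ contains three species $h,h',s$, one of which is $t$, such that $h,h'$ are mutualistic, $s$ harms $h$, and $h$ or $h'$ helps $s$. Indeed, if $t$ harms some $h\in H$, take $s=t$ and a pair $\{h,h'\}\subseteq H$ containing $p$. If not, some $s\in H$ harms $t$, and we take $h=t$ and $h'=p$.

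Suppose that $H'$ is obligate, and consider $h,h',s$ together with a pair in $H'$. If $h$ is dying, this subnetwork is viable by Lemma~\ref{lem:eq}(iv). If $h$ is growing, contract $h'$ into $h$ so that $h$ helps $s$, and use (d).

So $H'$ is not obligate, and $H=J$. If $t$ is dying, then $\{h,h',s\}$ is viable by Lemma~\ref{lem:eq}(i). Hence $t$ is growing. It harms all of $J$, since the empty subnetwork does not span. If some $i\in J$ harmed $t$, then $\{i,p,t\}$ would be viable by Lemma~\ref{lem:eq}(i). Thus $t$ preys on all of $J$, and $|J|=2$ by (b). Since $\sigma\neq S(C_2)$, the group $H'$ is nonempty and has a growing member $g$. In $J\cup\{t,g\}$, contract $g$ into $0$ so that $t$ becomes dying. Lemma~\ref{lem:eq}(i) shows that this spanning subnetwork is viable.
\end{proof}

\begin{lemma}\label{lem:B}
There is no species $t$ with $\sigma-t=C_3$.
\end{lemma}

\begin{proof}
Suppose that $t$ is growing. It helps no species, since the empty subnetwork does not span. By Lemma~\ref{lem:eq}(i), it is helped by all of the cycle or by none of it. Then $\sigma$ is $S(C_3)$ or $C_3+G$, and both are viable.

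Suppose that $t$ is dying. It has a helper $p$ in the cycle, so by Lemma~\ref{lem:eq}(i) it must help all three species. The same lemma then applies to the mutualistic pair $\{p,t\}$ and the predator of $p$ in the cycle. This viable subnetwork spans $\sigma$.
\end{proof}

\begin{lemma}\label{lem:C}
There is no species $t$ with $\sigma-t\in\cU$.
\end{lemma}

\begin{proof}
Suppose that $\sigma-t=S(X)$, with super-predator $s$ and $X\in\{C_2,\ C_2+G,\ C_2+C_2\}$. If $N_t=\{s\}$, contract $s$ into a member $p$ of a mutualistic pair of $X$ so that $p$ helps $t$. The result is nontrivial and violates (L2).

Hence $\sigma-s$ is nontrivial and so is listed. By Lemmas~\ref{lem:A} and~\ref{lem:B}, it lies in $\cU$. Its super-predator is $t$, because $X$ has no prey-predator pair. If one of $s,t$ harms the other, contracting it into $0$ gives the nontrivial unlisted network $D(X)$. So $\sigma=S_2(X)$. This is viable by Lemmas~\ref{lem:base} and~\ref{lem:pred}, since $S_2(C_2)$ spans $S_2(C_2+G)$.
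\end{proof}

We can now answer Problem~\ref{prob} outside $\cU$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a nontrivial network with any number of species, other than $S(C_2)$, $S(C_2+G)$ and $S(C_2+C_2)$. If $\sigma\in\cM$ or $\sigma=C_3$, then $\sigma$ is strongly impossible. Otherwise $\sigma$ is viable.
\end{theorem}

\begin{proof}
The first statement is given by Theorems~\ref{thm:sym} and~\ref{thm:three}. For the second, let $\sigma$ be a smallest counterexample. Form the digraph on $\{0,\dots,n\}$ with an arc from each species to each of its helpers. Every terminal strongly connected component other than $\{0\}$ contains a directed cycle. Choose a shortest cycle in each, and let $Z$ be their union. These cycles have no chords, and no arc leaves their components. So $Z$ is a sum of cycles, possibly empty, and it spans $\sigma$.

If $Z=\sigma$, then $\sigma$ is listed or viable by Theorem~\ref{thm:cycles}. Otherwise, let $t$ be a species at maximal distance from $Z\cup\{0\}$. Every other species has a helper different from $t$, so $\sigma-t$ is nontrivial and hence listed. This contradicts Lemmas~\ref{lem:A}--\ref{lem:C}.
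\end{proof}

\begin{corollary}
For $n\geq6$, exactly $\binom{n-1}{2}+\lfloor n/2\rfloor$ nontrivial networks with $n$ species are strongly impossible. All other nontrivial networks with $n$ species are viable.
\end{corollary}

\begin{proof}
We count $\cM$. It has $\lfloor n/2\rfloor$ members without growing species. Any other member is determined by the size $i\in[n-2]$ of $I$ and the number of its growing species, which lies in $[i]$.
\end{proof}

\begin{corollary}\label{cor:cycles}
The ecologies \textup{(b)--(f)} of Example~\ref{ex:eleven}, and all ecologies in the four families of predation cycles in \cite[Section~3.2]{CIPZ}, have a linearly stable positive periodic orbit for a nonempty open set of parameters.
\end{corollary}

\begin{proof}
These networks are nontrivial and unlisted, since those in the four families have $n\geq4$ and contain a predation cycle. So each has a stable state, which survives small changes of the parameters. They are impossible by \cite{CIPZ}, so the stable state is not an equilibrium.
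\end{proof}

The three networks in $\cU$ remain open. The first two have no feasible stable equilibrium by \cite{Meng,CIPZ}, but we have proved neither viability nor strong impossibility for any of the three. Deciding them would settle Problem~\ref{prob} for $n=3,4,5$ as well.

\end{document}
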